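# Combinatorial Preconditioners Governed by Average Element Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial preconditioners for a finite-element matrix $K=\sum_e K_e$ replace each element matrix by a Laplacian $L_e$ with $L_e\preceq K_e\preceq\kappa_eL_e$. Their running-time bounds depend on the largest $\kappa_e$, or on a threshold above which elements are handed to a direct solver. We show that the cost can be made additive over the elements. If $K$ is positive definite and the elements have bounded size, a randomized algorithm solves $Kx=b$ with $\sum_e\sqrt{\kappa_e}$ exact arithmetic operations per digit of accuracy, up to polylogarithmic factors. More generally, given a nonsingular Laplacian $L\preceq K$ and a factorization $K=F^TF$ with boundedly many nonzeros per row, the cost is nearly linear in the input size plus the sum of the square roots of the generalized eigenvalues of $(K,L)$. For simplicial Lagrange elements of fixed degree and dimension, with a conductivity comparable to a scalar constant on each element, the cost is therefore controlled by the mean aspect ratio. We deduce that such problems can be solved in nearly linear expected time on the Delaunay triangulation of uniformly random points in a cube, slivers included.

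**Key words.** finite elements, support preconditioners, recursive preconditioning, slivers, Delaunay meshes

**AMS subject classifications.** 65F08, 65F10, 65N22, 65Y20

## 1. Introduction

Linear systems in graph Laplacians can be solved in nearly linear time [21]. A stiffness matrix inherits this property when all of its elements are spectrally close to Laplacians. A single bad element, however, spoils the bound for the whole mesh. This paper asks how much one element should add to the cost of a solve.

We consider positive definite systems $Kx=b$ of order $n$, such as those obtained by discretizing $-\nabla\cdot(\theta\nabla u)=f$. The matrix is a sum $K=\sum_{e\in E}K_e$ of positive semidefinite element matrices, each with a bounded number of nonzero rows and columns. Each element has a Laplacian approximation $L_e$, scaled so that

$$L_e\preceq K_e\preceq\kappa_eL_e. \tag{1.1}$$

For flat elements and strongly anisotropic materials, even the best $\kappa_e$ can be large.

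Element-by-element approximation goes back to Reitzinger and his coauthors [12]. Boman, Hendrickson, and Vavasis [9] bounded $\kappa_e$ geometrically and combined the approximation with fast Laplacian solvers. Up to logarithmic factors, their method costs $|E|\max_e\sqrt{\kappa_e}$. They point out the dependence on the worst element as a limitation.

Avron, Chen, Shklarski, and Toledo [3] gave an algebraic construction of nearly optimal $L_e$'s. They also split $K=K_{\le t}+K_{>t}$, where $K_{>t}$ collects the elements with $\kappa_e>t$. These elements enter the preconditioner unchanged, and the preconditioner is then factored. The threshold forces a compromise: every element is charged for about $\sqrt t$ iterations, while lowering $t$ makes the factorization more expensive. They ask for better ways to use the splitting.

We show that no element has to pay for any other. Our first result, Theorem 3.1, is a randomized solver whose cost per digit is

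$$\sum_{e\in E}\sqrt{\kappa_e}, \tag{1.2}$$

up to polylogarithmic factors. It uses the splitting of [3] at a geometric sequence of thresholds, and each application of the preconditioner visits element $e$ only $O(\sqrt{\kappa_e})$ times. A few extremely bad elements can still be sent to a direct solver.

Our second result, Theorem 4.1, dispenses with element approximations. Suppose we are given any nonsingular Laplacian $L\preceq K$ and a factorization $K=F^TF$ with boundedly many nonzeros per row. Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the generalized eigenvalues of $(K,L)$. The cost is then nearly linear in the input size plus

$$\Phi(K,L)=\sum_{i=1}^n\sqrt{\lambda_i}. \tag{1.3}$$

For sparse matrices, the familiar conjugate-gradient cost $n\sqrt{\lambda_1}$ is thus replaced by $n$ times the mean of the $\sqrt{\lambda_i}$.

The square root is small enough to absorb slivers that arise by chance. Consider Lagrange elements of fixed degree and dimension, with a conductivity comparable to a scalar constant on each element and arbitrary jumps between elements. We obtain nearly linear expected time on the Delaunay triangulation of uniform random points in a cube. We also bound the expected time on bounded-degree meshes with randomly perturbed vertices; that bound is nearly linear, divided by the relative size of the perturbation.

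Our tools come from earlier work. Scaling up an easy part of a matrix, sampling the rest, eliminating, and recursing is the scheme of Koutis, Miller, and Peng [16], where the easy part is a tree and the matrix is a Laplacian. For elimination we use the approximate factorization of Kyng and Sachdeva [17], in the form given by Durfee et al. [11]. The recurrence that controls our condition numbers is that of the algebraic multilevel iteration of Axelsson and Vassilevski [6]. Leverage-score sampling [20] was applied to finite elements by Avron and Toledo [4], and we compute the scores along a sequence of regularized matrices, as in [15].

The closest bounds that we know of concern other settings. Dereziński and Sidford [10] use recursive preconditioning with regularizers $\mu I$ to obtain running times that depend on averaged condition numbers. They allow weaker averages than (1.3), but their algorithms are designed for dense matrices and their bounds are at least $n^2$. Accelerated coordinate descent [2, 18, 19] can be made to take about $\sum_i\sqrt{K_{ii}/\lambda_{\min}(K)}$ coordinate steps. This is the analogue of (1.2) for diagonal $L$, and it is not nearly linear for elliptic problems. Jambulapati et al. [14] need not be given $L$, but their cost is $n^2$ times a polynomial in the generalized condition number. Finally, conjugate gradients itself benefits when the large eigenvalues are few [5, 22]; section 6 compares that bound with ours.

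Section 2 constructs the recursive preconditioner. Sections 3 and 4 derive the bounds (1.2) and (1.3). Section 5 treats simplicial meshes, section 6 discusses the complexity bounds, and section 7 lists open problems. All costs count operations in exact arithmetic, and we report no experiments.

## 2. Preconditioning with a chain of splittings

### 2.1. Defining the chain

We write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\approx_\eta B$ if $\exp(-\eta)B\preceq A\preceq\exp(\eta)B$. A *Laplacian* is a symmetric diagonally dominant matrix with nonnegative diagonal and nonpositive off-diagonal entries. We allow positive row sums. Deleting the rows and columns of Dirichlet nodes therefore preserves both this class and (1.1).

To *solve $Kx=b$ to accuracy* $\epsilon\in(0,1/2]$ is to find $\hat x$ with $\|\hat x-x\|_K\le\epsilon\|x\|_K$. The notation $\tilde O$ hides factors polynomial in the logarithm of the input size and in the depth $J$ of the recursion. In all our solvers, $J$ is at most logarithmic in the stated running time. *With high probability* means that the failure probability is at most any prescribed inverse power of the input size.

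**Definition 2.1.** *Let $L$ be a nonsingular Laplacian, let $J\ge0$, and let $\eta=1/(J+2)$. A* splitting chain *of depth $J$ over $L$ is a sequence*

$$M_j=4^jL+B_j,\qquad B_j\succeq0,\qquad 0\le j\le J,$$

*such that*

$$\exp(-\eta)M_j\preceq M_{j+1}\preceq4\exp(\eta)M_j\qquad(0\le j<J). \tag{2.1}$$

*The chain has* sizes *$b_0,\dots,b_J$ if $B_j$ vanishes outside a known set of at most $b_j$ rows and columns, and can be applied to a vector on that set in $O(b_j)$ operations.*

We think of $B_j$ as the part of the matrix that is still inapproximable at level $j$. Our aim is to visit level $j$ only $2^j$ times, and to touch only the unknowns of $B_j,\dots,B_J$ when we do.

### 2.2. A factor with sparse trailing blocks

We rely on the following approximate partial Cholesky factorization.

**Lemma 2.2** ([11, sections 2.2 and 5], building on [17]). *Let $L$ be a nonsingular Laplacian of order $n$, let $C$ be a set of indices, and let $0<\zeta,\delta\le1/2$. There is a randomized algorithm that performs $\operatorname{nnz}(L)\operatorname{poly}(1/\zeta,\log(n/\delta))$ operations and does the following with probability at least $1-\delta$. It orders the indices with $C$ last, and returns an upper triangular $U$, a matrix $W$, and a Laplacian $S$ on $C$ such that*

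$$L\approx_\zeta\begin{bmatrix}U&W\end{bmatrix}^T\begin{bmatrix}U&W\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix},\qquad \operatorname{nnz}(S)\le|C|\operatorname{poly}(1/\zeta,\log(n/\delta)).$$

The cited result concerns connected graphs, whose Laplacians have zero row sums. To obtain this form, add a ground vertex that absorbs the row sums, include it in $C$, and delete it from the output. When $C$ contains every index, the lemma is spectral sparsification [20]. The right-hand side is positive definite, so $U$ and $S$ are nonsingular.

**Lemma 2.3.** *Let $L$ be a nonsingular Laplacian, let $C_0\supseteq\dots\supseteq C_J$ be index sets, and let $\eta=1/(J+2)$. With high probability, $\tilde O(\operatorname{nnz}(L))$ operations produce an ordering in which every $C_j$ is a final segment, and an upper triangular $G$ with $G^TG\approx_\eta L$. The trailing principal submatrix $G_j$ on $C_j$ has $\tilde O(|C_j|)$ nonzeros.*

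*Proof.* Set $S_{-1}=L$ and $C_{J+1}=\emptyset$. For $j=-1,\dots,J$, apply Lemma 2.2 to $S_j$ and $C_{j+1}$ with $\zeta=\eta^2$. After padding with zeros, this gives

$$S_j\approx_{\eta^2}R_j^TR_j+S_{j+1},\qquad R_j=\begin{bmatrix}U_j&W_j\end{bmatrix}.$$

Stack $R_{-1},\dots,R_J$ to form $G$. The $J+2$ errors add up to $\eta$, so $L\approx_\eta\sum_jR_j^TR_j=G^TG$. For $l\ge0$, the matrix $S_l$ has $\tilde O(|C_l|)$ nonzeros, and hence so does $R_l$. The block $G_j$ consists of $R_j,\dots,R_J$. ∎

### 2.3. Two iterations per level

Consecutive matrices in a chain differ by a factor of about $4$, and two iterations recover about that factor. The analysis must not lose a constant per level, since that would raise the exponent in (1.2). We therefore let the condition number grow additively.

**Theorem 2.4.** *Given a splitting chain, we can construct with high probability a symmetric operator $Z$ with*

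$$\chi^{-1}M_0^{-1}\preceq Z\preceq M_0^{-1},\qquad\chi=\exp(6)(J+1).$$

*The construction costs $\tilde O(\operatorname{nnz}(L)+\sum_jb_j+b_J^3)$, and applying $Z$ costs*

$$\tilde O\Big(\operatorname{nnz}(L)+\sum_{j=0}^J2^j(1+b_j)+2^Jb_J^2\Big). \tag{2.2}$$

*Proof.* Let $C_j$ be the union of the index sets of $B_j,\dots,B_J$, and let $G$ be given by Lemma 2.3. Define

$$\hat M_j=4^jI+G^{-T}B_jG^{-1}.$$

We have $G^T\hat M_jG\approx_\eta M_j$. With $\beta=\exp(3\eta)$, (2.1) therefore gives

$$\beta^{-1}\hat M_j\preceq\hat M_{j+1}\preceq4\beta\hat M_j. \tag{2.3}$$

Since $G^{-1}$ is upper triangular and $B_j$ lives on the final segment $C_j$, the matrix $\hat M_j$ is block diagonal:

$$\hat M_j=4^jI\oplus A_j,\qquad A_j=4^jI+G_j^{-T}B_jG_j^{-1}.$$

Here $A_j$ acts on $C_j$, and we identify $B_j$ with its block on $C_j$. Applying $A_j$ takes two sparse triangular solves and a product with $B_j$, or $\tilde O(|C_j|+b_j)$ operations. Restricting (2.3) to $C_j$ yields

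$$\beta^{-1}A_j\preceq4^{j+1}I\oplus A_{j+1}\preceq4\beta A_j. \tag{2.4}$$

We define symmetric operators $Z_j$ with $\chi_j^{-1}A_j^{-1}\preceq Z_j\preceq A_j^{-1}$ by downward induction. At the last level we form and factor $A_J$ as a dense matrix, and set $Z_J=A_J^{-1}$ and $\chi_J=1$. Given $Z_{j+1}$, let

$$Y_j=\beta^{-1}\big(4^{-j-1}I\oplus Z_{j+1}\big),\qquad\mu_j=4\beta^2\chi_{j+1},\qquad\omega_j=\frac{2\mu_j}{\mu_j+1},$$

$$Z_j=2\omega_jY_j-\omega_j^2Y_jA_jY_j.$$

By (2.4), the eigenvalues of $X_j=A_j^{1/2}Y_jA_j^{1/2}$ lie in $[1/\mu_j,1]$. Hence $\|I-\omega_jX_j\|_2\le(\mu_j-1)/(\mu_j+1)$. The identity

$$A_j^{1/2}Z_jA_j^{1/2}=I-(I-\omega_jX_j)^2$$

shows that the induction continues with

$$\chi_j=\frac{(\mu_j+1)^2}{4\mu_j}\le\beta^2\chi_{j+1}+1.$$

Thus $\chi_0\le(J+1)\beta^{2J}$. The operator

$$Z=\exp(-\eta)\,G^{-1}(I\oplus Z_0)G^{-T}$$

satisfies $\exp(-2\eta)\chi_0^{-1}M_0^{-1}\preceq Z\preceq M_0^{-1}$. The spectral bound follows because $(6J+2)\eta\le6$.

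One application of $Z_j$ uses two applications of $Z_{j+1}$ and $\tilde O(1+|C_j|+b_j)$ other operations. One application of $Z_J$ costs $O(1+b_J^2)$. Finally,

$$\sum_j2^j|C_j|\le\sum_j2^j\sum_{l\ge j}b_l\le2\sum_l2^lb_l,$$

which gives (2.2). The construction consists of Lemma 2.3 and the dense factorization. ∎

If $M_0$ is within a constant factor of $K$, conjugate gradients preconditioned by $Z$ reaches accuracy $\epsilon$ in $O(\sqrt{J+1}\log(1/\epsilon))$ iterations.

## 3. Charging each element for its own approximation

The splittings of [3] at geometrically spaced thresholds already form a chain. Moreover, the lower bound in (1.1) is needed only after assembly.

**Theorem 3.1.** *Let $K=\sum_{e\in E}K_e$ be positive definite, with $K_e\succeq0$. Suppose we are given Laplacians $L_e$ and numbers $\kappa_e\ge1$ such that*

$$K_e\preceq\kappa_eL_e\quad(e\in E),\qquad L=\sum_eL_e\preceq K,$$

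*and that every $K_e$ and $L_e$ has a bounded number of nonzero rows. Then $Kx=b$ can be solved to accuracy $\epsilon$, with high probability, in*

$$\tilde O\Big(\sum_e\sqrt{\kappa_e}\,\log\frac1\epsilon\Big)$$

*operations. More generally, if $1\le t\le\max_e\kappa_e$ and $k$ elements have $\kappa_e>t$, it can be solved in*

$$\tilde O\Big(k^3+\Big(k^2\sqrt t+\sum_e\sqrt{\min\{\kappa_e,t\}}\Big)\log\frac1\epsilon\Big)$$

*operations. The second bound does not depend on how bad these $k$ elements are.*

*Proof.* The first bound is the case $t=\max_e\kappa_e$ of the second. The matrix $L$ is nonsingular because $K\preceq(\max_e\kappa_e)L$. Let $t_j=4^j/2$, and let $J$ be the least index with $t_J\ge t$, so that $4^J<8t$. Define

$$M_j=4^jL+K_{>t_j},\qquad K_{>t_j}=\sum_{e:\,\kappa_e>t_j}K_e.$$

Clearly $M_{j+1}\preceq4M_j$. The elements that disappear between levels $j$ and $j+1$ have $\kappa_e\le t_{j+1}$, so their sum is at most $t_{j+1}L=2\cdot4^jL$. Therefore

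$$M_j\preceq3\cdot4^jL+K_{>t_{j+1}}\preceq M_{j+1},$$

and the $M_j$ form a splitting chain. Since $t_0<1$, we have $M_0=L+K$, and $K\preceq M_0\preceq2K$.

Element $e$ contributes $O(1)$ to $b_j$ when $2^j<\sqrt{2\kappa_e}$, and nothing otherwise. Its contribution to $\sum_{j\le J}2^jb_j$ is thus $O(\sqrt{\min\{\kappa_e,t\}})$. Also $b_J=O(k)$, and $\sum_{j\le J}2^j=O(\sqrt t)$ is covered by the term of the worst element. Apply Theorem 2.4. ∎

## 4. From element bounds to generalized eigenvalues

In the preceding section the numbers $\kappa_e$ told us what to keep at each level. We now assume only a global approximation, and we find what to keep by sampling.

**Theorem 4.1.** *Suppose we are given a matrix $F$ with at most $s$ nonzeros per row and a nonsingular Laplacian $L$ with $L\preceq K=F^TF$. Then, with high probability, $Kx=b$ can be solved to accuracy $\epsilon$ in*

$$\tilde O\Big(\big(\operatorname{nnz}(F)+\operatorname{nnz}(L)+s\,\Phi(K,L)\big)\log\frac1\epsilon\Big)$$

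*operations. The algorithm needs no other information about the spectrum of $(K,L)$.*

### 4.1. Sampling one level

Let $a_1^T,\dots,a_m^T$ be the nonzero rows of $F$, and define

$$H_j=K+4^jL,\qquad\tau_j=\sum_{i=1}^ma_i^TH_j^{-1}a_i=\operatorname{tr}(H_j^{-1}K).$$

Level $j$ will keep about $\tau_j$ rows. The next lemma explains why $\Phi$ appears.

**Lemma 4.2.** $\sum_{j\ge0}2^j\tau_j\le4\Phi(K,L)$.

*Proof.* We have $\tau_j=\sum_{i=1}^n\lambda_i/(\lambda_i+4^j)$. For each eigenvalue $\lambda$,

$$\sum_{j\ge0}\frac{2^j\lambda}{\lambda+4^j}\le\sum_{2^j\le\sqrt\lambda}2^j+\lambda\sum_{2^j>\sqrt\lambda}2^{-j}\le4\sqrt\lambda.\qquad∎$$

The following two lemmas are standard in spectral sparsification [15, 20]. We prove the forms that we need.

**Lemma 4.3.** *Let $u_i\ge a_i^TH_j^{-1}a_i$, let $0<\zeta,\delta<1$, and set $p_i=\min\{1,3u_i\zeta^{-2}\ln(2n/\delta)\}$. Keep row $i$ independently with probability $p_i$, and let $B$ be the sum of $a_ia_i^T/p_i$ over the kept rows. With probability at least $1-2\delta$, only $O(\sum_ip_i+\log(1/\delta))$ rows are kept, and*

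$$(1-\zeta)H_j\preceq4^jL+B\preceq(1+\zeta)H_j.$$

*Proof.* We use the matrix Chernoff bound [23]: if independent random matrices satisfy $0\preceq X_i\preceq rI$ and their means sum to $I$, then their sum has an eigenvalue outside $[1-\zeta,1+\zeta]$ with probability at most $2n\exp(-\zeta^2/(3r))$.

Multiply $4^jL+B$ on both sides by $H_j^{-1/2}$. The mean becomes $I$, and each term with $p_i<1$ has norm at most $r=\zeta^2/(3\ln(2n/\delta))$. The other terms are deterministic and can be divided into pieces of norm at most $r$. This gives the spectral bound. The scalar Chernoff bound controls the number of kept rows. ∎

**Lemma 4.4.** *Let $H=X^TX$ be positive definite, and let $Z$ be symmetric with $\psi^{-1}H^{-1}\preceq Z\preceq H^{-1}$ for a known $\psi$. Using $O(\log(m/\delta))$ products with each of $X^T$, $Z$, and $F$, we can compute numbers $u_i$ such that, with probability at least $1-\delta$,*

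$$a_i^TH^{-1}a_i\le u_i\le3\psi^2a_i^TH^{-1}a_i\qquad(1\le i\le m).$$

*Proof.* The eigenvalues of $H^{1/2}ZH^{1/2}$ lie in $[1/\psi,1]$, so $\psi^{-2}H^{-1}\preceq ZHZ\preceq H^{-1}$. Let $Q$ be a scaled random sign matrix with $O(\log(m/\delta))$ rows. By the Johnson–Lindenstrauss lemma [1], with probability at least $1-\delta$ it multiplies the squared norms of all the vectors $XZa_i$ by factors in $[1/2,3/2]$. Take $u_i=2\psi^2\|QXZa_i\|_2^2$. These numbers can be read from the rows of $FZX^TQ^T$. ∎

A Laplacian has a factor with $O(\operatorname{nnz}(L))$ nonzeros, namely its weighted incidence matrix, including the edges to ground. Hence $L$ and every $H_j$ have factors $X$ with $O(\operatorname{nnz}(F)+\operatorname{nnz}(L))$ nonzeros.

### 4.2. Building the chain from its last level

*Proof of Theorem 4.1.* Write $\Phi=\Phi(K,L)$. We first choose the depth. Theorem 2.4, with depth $0$ and $B_0=0$, gives a constant-factor approximation of $L^{-1}$. Apply Lemma 4.4 with $H=L$, and let $T=\sum_iu_i$. Then

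$$\lambda_1\le\operatorname{tr}(L^{-1}K)\le T=O(\operatorname{tr}(L^{-1}K))=O(\Phi^2).$$

Let $J$ be the least nonnegative integer with $4^J\ge2(J+2)T$, and let $\eta=1/(J+2)$. Then $J=O(\log(2\Phi))$ and $2^J=\tilde O(\Phi)$.

For $l=J,J-1,\dots,0$ we construct $M_l=4^lL+B_l$, where $B_l$ is a weighted sum of some of the $a_ia_i^T$, such that

$$M_l\approx_{\eta/2}H_l,\qquad b_l=\tilde O\big(s(1+\tau_l)\big). \tag{4.1}$$

Since $K\preceq TL\preceq(\eta/2)4^JL$, we may take $B_J=0$ and $b_J=0$.

Suppose (4.1) holds for all $l>j$. The inequalities $H_l\preceq H_{l+1}\preceq4H_l$ show that $M_{j+1},\dots,M_J$ satisfy (2.1). They form a splitting chain over $4^{j+1}L$, because a shorter chain is allowed a larger $\eta$. Theorem 2.4 gives an operator $Z$ with

$$\chi^{-1}M_{j+1}^{-1}\preceq Z\preceq M_{j+1}^{-1},\qquad\chi=\exp(6)(J+1).$$

By (2.2) and Lemma 4.2, constructing or applying $Z$ costs $\tilde O(\operatorname{nnz}(L)+s\Phi)$.

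We have $H_j/2\preceq M_{j+1}\preceq8H_j$. Lemma 4.4 therefore applies to $H_j$ and $Z/2$, with $\psi=16\chi$. It yields upper estimates $u_i$ with $\sum_iu_i=\tilde O(\tau_j)$. Lemma 4.3 with $\zeta=\eta/4$ now produces a matrix $B_j$ that satisfies (4.1). The hidden factor in (4.1) is the same at every level, because $\psi$ and $\zeta$ are.

Each stage costs $\tilde O(\operatorname{nnz}(F)+\operatorname{nnz}(L)+s\Phi)$ and uses fresh randomness. By a union bound, all $J$ stages succeed with high probability. Finally, $M_0\approx_{\eta/2}H_0$ and $K\preceq H_0\preceq2K$. Theorem 2.4, applied to the whole chain, gives the preconditioner. ∎

### 4.3. Assembling the bound

Under assembly, the largest generalized eigenvalue is bounded by a maximum over the elements [3, Lemma 3.1]. For $\Phi$, the maximum becomes a sum. If $K_e$ and $L_e$ are positive semidefinite and $\operatorname{null}(L_e)\subseteq\operatorname{null}(K_e)$, let $\Phi(K_e,L_e)$ be the sum of the square roots of the eigenvalues of $L_e^+K_e$.

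**Lemma 4.5.** *For such pairs, if $L=\sum_eL_e$ is nonsingular, then $\Phi(\sum_eK_e,L)\le\sum_e\Phi(K_e,L_e)$.*

*Proof.* Let $\|\cdot\|_*$ denote the sum of the singular values, and stack the matrices $K_e^{1/2}$ to form $F$. Then

$$\Phi\Big(\sum_eK_e,L\Big)=\|FL^{-1/2}\|_*\le\sum_e\|K_e^{1/2}L^{-1/2}\|_*.$$

Write $K_e^{1/2}L^{-1/2}=\big(K_e^{1/2}(L_e^+)^{1/2}\big)\big(L_e^{1/2}L^{-1/2}\big)$. The singular values of the first factor sum to $\Phi(K_e,L_e)$. The second factor is a contraction, because $L_e\preceq L$. ∎

Thus Theorem 4.1 contains the first bound of Theorem 3.1. It also handles terms that have no Laplacian approximation of their own.

*Example 4.6.* Let $K=L+\sum_ia_ia_i^T$, where each $a_i$ has boundedly many nonzeros. Such terms arise when constraints between arbitrary nodes are imposed by penalties. The triangle inequality for $\|\cdot\|_*$ gives

$$\Phi(K,L)\le n+\sum_i\sqrt{a_i^TL^{-1}a_i}.$$

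Each constraint is charged according to its stiffness relative to the whole of $L$.

## 5. Dealing with badly shaped simplices

Fix a dimension $d\ge2$ and a degree $p\ge1$; constants in this section may depend on both. We use Lagrange elements of degree $p$, with equispaced nodes, on a conforming mesh of nondegenerate $d$-simplices. The matrix $K_e$ represents the form $\int_e\nabla u^T\theta\nabla u$. We are given these matrices, the mesh, and numbers $\theta_e>0$ and $\xi_e\ge1$ with

$$\theta_eI\preceq\theta\preceq\xi_e\theta_eI\quad\text{on }e.$$

The $\theta_e$ are arbitrary. We delete at least one node from each connected component of the mesh, so that $K$ is positive definite.

### 5.1. The cost of a simplex

Let $w$ range over unit vectors along the edges of $e$, one for each edge, and define

$$\frac1{\gamma_e}=\min_{\|g\|_2=1}\max_w|w^Tg|,\qquad\rho_e=\frac{\operatorname{diam}(e)}{\operatorname{width}(e)}.$$

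The width is the thickness of the thinnest slab containing $e$, and $\rho_e$ is the aspect ratio. The number $\gamma_e$ is essentially the constant in Jamet's interpolation estimate [13]. For a triangle with largest angle $\alpha$, it equals $1/\cos(\alpha/2)$. Taking the edge between the vertices that are extreme in direction $g$ shows that $\gamma_e\le\rho_e$.

Bounds on $\kappa_e$ in terms of the aspect ratio are due to [9], which also discusses an analysis of sharp angles by Phillips and Miller. We use the following form.

**Lemma 5.1.** *In $O(1)$ operations we can compute a Laplacian $L_e$ and a number $\kappa_e=O(\xi_e\gamma_e^2)$ that satisfy (1.1). If $p=1$, $\theta=I$, and no node of $e$ is deleted, then (1.1) forces $\kappa_e\ge\gamma_e^2/d$.*

*Proof.* For an edge vector $y$ of $e$, let $D_y(u)$ be the sum of $(u(z+y/p)-u(z))^2$ over all pairs $z$, $z+y/p$ of nodes of $e$. We claim that $\int_e(y^T\nabla u)^2$ and $\operatorname{vol}(e)D_y(u)$ agree up to constant factors.

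By affine invariance, it suffices to show that the two forms have the same null space on a reference simplex. If $y^T\nabla u=0$, then $D_y(u)=0$. Conversely, if $D_y(u)=0$, the polynomial $u(z+y/p)-u(z)$ has degree at most $p-1$ and vanishes on an equispaced simplicial lattice of order $p-1$. It therefore vanishes identically. Hence $u$ is periodic, and so constant, in direction $y$. This proves the claim.

Let $P=\sum_www^T$. By the claim, the Laplacian form $\theta_e\operatorname{vol}(e)\sum_yD_y(u)/\|y\|_2^2$ is within constant factors of $\theta_e\int_e\nabla u^TP\nabla u$. Moreover,

$$\frac{I}{\operatorname{tr}(P^{-1})}\preceq P\preceq\binom{d+1}2I,\qquad\operatorname{tr}(P^{-1})\le d\gamma_e^2.$$

Take $L_e$ to be a small constant multiple of this Laplacian, and $\kappa_e$ a large constant multiple of $\xi_e\operatorname{tr}(P^{-1})$.

For the lower bound, (1.1) implies that $L_e$ lives on the nodes of $e$ and has zero row sums. On a linear function with gradient $g$, the forms $K_e$ and $L_e$ equal $\operatorname{vol}(e)\|g\|_2^2$ and $\sum_wc_w(w^Tg)^2$, with $c_w\ge0$. Summing $L_e\preceq K_e$ over an orthonormal basis of gradients gives $\sum_wc_w\le d\operatorname{vol}(e)$. At the unit vector $g$ that defines $\gamma_e$, the form $L_e$ is therefore at most $d\operatorname{vol}(e)/\gamma_e^2$. ∎

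**Corollary 5.2.** *With high probability, the system can be solved to accuracy $\epsilon$ in $\tilde O(\sum_e\gamma_e\sqrt{\xi_e}\log(1/\epsilon))$ operations. If $\xi_e=O(1)$ and the mesh has at most $\nu$ vertices, it can also be solved, with high probability, in*

$$(\log\nu)^{O(1)}\log\frac1\epsilon\;\sum_e\min\{\rho_e,N\} \tag{5.1}$$

*operations, where $N=\nu^{3(d+1)}$.*

*Proof.* The first bound follows from Theorem 3.1 and Lemma 5.1. For the second, use the same solver if $\sqrt{\kappa_e}\le N$ for all $e$, and stop it if it exceeds its time bound. Otherwise some $\rho_e$ is at least a constant times $N$. Dense Cholesky factorization then fits within (5.1), because there are $O(\nu^{d+1})$ unknowns. ∎

For example, suppose that a well-shaped mesh has $O(n^{2/3})$ elements of anisotropy $\xi$, and that $\xi_e=O(1)$ elsewhere. This models a thin shell like the one in the experiments of [3]. The cost per digit is $\tilde O(n+n^{2/3}\sqrt\xi)$.

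### 5.2. Randomly perturbed vertices

For a random simplex, the probability that the aspect ratio exceeds $x$ decays like $1/x$. This is just enough for (5.1).

**Lemma 5.3.** *Let the vertices of a simplex $e$ be independent, each uniformly distributed in a ball or cube of inradius at least $r$. For $a\ge1$ and $N\ge2$,*

$$\mathbb E\min\Big\{\frac{ar}{\operatorname{width}(e)},N\Big\}=O(a\log N).$$

*Proof.* The reciprocal of the inradius of $e$ is the sum of the reciprocals of its heights. The width is therefore at least $2/(d+1)$ times the smallest height. If $\operatorname{width}(e)<xr$, some vertex lies within $(d+1)xr/2$ of the hyperplane through the others. Conditioning on the others shows that this has probability $O(x)$. The expectation is thus at most $1+\int_1^NO(a/x)\,dx$. ∎

**Theorem 5.4.** *Let $\Gamma$ be a graph of bounded degree on $\nu$ points $c_v\in\mathbb R^d$. Let radii $r_v>0$ and a number $0<\sigma\le1$ satisfy*

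$$\|c_u-c_v\|_2+r_u+r_v\le\min\{r_u,r_v\}/\sigma$$

*for all adjacent $u,v$. Move each $c_v$ independently to a uniform point of the ball of radius $r_v$ about it. Then choose, in any way, a mesh on the moved points whose edges belong to $\Gamma$, and a conductivity with $\xi_e=O(1)$. The system can be solved to accuracy $\epsilon$, with high probability, in an expected $\tilde O(\sigma^{-1}\nu\log(1/\epsilon))$ operations.*

*Proof.* Every element is one of the $O(\nu)$ cliques of size $d+1$ in $\Gamma$. If $r$ is the smallest radius in a clique, the moved clique has diameter at most $2r/\sigma$. By Lemma 5.3, its expected contribution to the sum in (5.1) is $O(\sigma^{-1}\log N)$. Sum over all the cliques. ∎

### 5.3. Random Delaunay meshes

Worst-element bounds are not nearly linear for random Delaunay meshes. Already in the plane, Bern, Eppstein, and Yao [8] showed that the extreme angles degenerate polynomially in the number of points, although the mean aspect ratio away from the boundary stays bounded. We need a bound in every dimension that also covers the long, flat simplices near the boundary.

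**Lemma 5.5.** *Let $D$ be the intersection of a closed ball with $[0,1]^d$, and suppose that $D$ has interior points. Let $\ell_1,\dots,\ell_d$ be the sides of its axis-parallel bounding box. Then $\operatorname{vol}(D)\ge\ell_1\cdots\ell_d/d!$. If $\ell_i<\max_k\ell_k$, then $D$ meets one of the faces $z_i=0$ and $z_i=1$.*

*Proof.* Let the ball have center $c$ and radius $r$, and let $q$ be the point of the cube nearest to $c$. Replacing a coordinate of a point of $D$ by the corresponding coordinate of $q$ does not increase its distance from $c$. Thus $D$ contains axis-parallel segments through $q$ of lengths $\ell_1,\dots,\ell_d$. Their convex hull has volume $\ell_1\cdots\ell_d/d!$.

Suppose that $D$ meets neither face in direction $i$. Then $q_i=c_i$, and the $i$th segment is a full chord of the ball. Its length is $2r'$, where $r'^2=r^2-\|q-c\|_2^2$. Every $z$ in the cube satisfies $\|z-c\|_2^2\ge\|z-q\|_2^2+\|q-c\|_2^2$. Hence $D$ lies within distance $r'$ of $q$, and $\ell_k\le2r'=\ell_i$ for all $k$. ∎

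**Theorem 5.6.** *The Delaunay triangulation of $\nu\ge2(d+1)$ independent uniform points in $[0,1]^d$ satisfies, for every $N\ge2$,*

$$\mathbb E\sum_e\min\{\rho_e,N\}=O(\nu\log^{d-1}\nu\,\log N).$$

*Consequently, for any conductivity with $\xi_e=O(1)$, even one chosen after the mesh, the system can be solved to accuracy $\epsilon$, with high probability, in an expected $\tilde O(\nu\log(1/\epsilon))$ operations.*

*Proof.* Given $d+1$ affinely independent points of the cube, let $D$ be the intersection of their circumscribed ball with the cube. Define their *type* $\alpha\in\mathbb Z_{\ge0}^d$ by $2^{-\alpha_i-1}<\ell_i\le2^{-\alpha_i}$, and put

$$v_\alpha=2^{-\sum_i\alpha_i},\qquad a_\alpha=2^{\max_i\alpha_i-\min_i\alpha_i}.$$

The points span a Delaunay simplex only if the other points avoid the interior of $D$. By Lemma 5.5, this has probability at most $\exp(-c\nu v_\alpha)$, for a constant $c>0$.

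Every set $D$ of type $\alpha$ lies in one of the $1/v_\alpha$ boxes

$$R=\prod_i\big[k_i2^{-\alpha_i},(k_i+2)2^{-\alpha_i}\big],\qquad k_i\in\{0,\dots,2^{\alpha_i}-1\}.$$

If $a_\alpha>1$, fix an index $i$ with $\alpha_i$ maximal. Then $\ell_i<\max_k\ell_k$, so by Lemma 5.5 only the first and last values of $k_i$ are needed. Since $2^{\alpha_i}\ge a_\alpha$, at most $2/(a_\alpha v_\alpha)$ boxes suffice. This count is also valid when $a_\alpha=1$.

Rescale the coordinates so that $R$ becomes the unit cube. If a simplex $e\subset R$ becomes $e'$, then $\rho_e\le\sqrt d\,a_\alpha/\operatorname{width}(e')$. Lemma 5.3 now gives

$$\int_{R^{d+1}}\min\{\rho_e,N\}=O(v_\alpha^{d+1}a_\alpha\log N),$$

where the integral is over the vertices of $e$. The factors $a_\alpha$ cancel when we sum over the boxes. There are at most $\nu^{d+1}$ choices of vertices, so

$$\mathbb E\sum_e\min\{\rho_e,N\}\le O(\nu\log N)\sum_\alpha(\nu v_\alpha)^d\exp(-c\nu v_\alpha).$$

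At most $(k+1)^{d-1}$ types have $v_\alpha=2^{-k}$, and $x^d\exp(-cx)=O(\min\{x,1/x\})$. The last sum is therefore $O(\log^{d-1}\nu)$. The running time follows from (5.1). ∎

### 5.4. Slivers supported by their neighbors

Theorem 3.1 requires $L\preceq K$ only for the assembled matrices. When the conductivity has no large jumps, this reduces the charge for a sliver from $\rho_e$ to $\sqrt{\rho_e}$.

**Theorem 5.7.** *Let $p=1$, let the meshed domain $\Omega$ be convex, and let $I\preceq\theta\preceq O(1)I$ throughout $\Omega$. Suppose that all edges have length at most $h$, and that every vertex belongs to some element of volume at least $c_0h^d$, for a constant $c_0>0$. Then, with high probability, the system can be solved to accuracy $\epsilon$ in $\tilde O(\sum_e\sqrt{\rho_e}\log(1/\epsilon))$ operations.*

*Proof.* It suffices to verify the inequalities of Theorem 3.1 before nodes are deleted. Let $L_e$ be $ch^{d-2}$ times the Laplacian of the complete graph on the vertices of $e$, where $c$ is a small constant. The heights $h_i$ of $e$ satisfy $h_i\ge\operatorname{width}(e)$ and $\operatorname{vol}(e)/h_i\le\operatorname{diam}(e)^{d-1}$. Hence

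$$\operatorname{tr}(K_e)=O\Big(\operatorname{vol}(e)\sum_ih_i^{-2}\Big)=O(h^{d-2}\rho_e).$$

Since $K_e$ annihilates constants, $K_e\preceq O(\rho_e)L_e$.

Call an element *large* if its volume is at least $c_0h^d$. Let $\Omega_e$ be the part of $\Omega$ within distance $2h$ of a chosen vertex of $e$. This convex set contains a large element at every vertex $z$ of $e$. Let $u$ be continuous and piecewise linear, with mean $\bar u$ on $\Omega_e$. Equivalence of norms for linear functions on the large element gives

$$h^d(u(z)-\bar u)^2\le O(1)\int_{\Omega_e}(u-\bar u)^2\le O(h^2)\int_{\Omega_e}\|\nabla u\|_2^2.$$

The last step is the Poincaré inequality, which holds on a convex set with constant $(\operatorname{diam}/\pi)^2$ [7]. Thus $u^TL_eu\le O(c)\int_{\Omega_e}\|\nabla u\|_2^2$.

Comparing the volumes of large elements shows that a ball of radius $3h$ contains $O(1)$ vertices. Each point of $\Omega$ therefore lies in $O(1)$ of the sets $\Omega_e$. Summing over $e$ gives $L\preceq K$ when $c$ is small enough. ∎

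## 6. Asymptotic comparisons

We first compare the additive bound with the bounds available from a single threshold. Logarithmic factors are omitted.

*Example 6.1.* Suppose there are $n$ elements and the $i$th worst has $\kappa_e=(n/i)^2$. This profile corresponds to the $1/x$ tail of section 5.2. The worst-element bound is $n^2$. A threshold that excludes $k$ elements has $\sqrt t\approx n/k$.

Treating the excluded elements as outliers in conjugate gradients [5] gives $n(k+n/k)$, which is at best $n^{3/2}$. Factoring them as a dense block gives at best $n^2/k+k^3$, which is again at least of order $n^{3/2}$. Even a factorization costing only $k^2$ would leave $n^{4/3}$. Theorem 3.1 gives $\sum_in/i$, which is nearly linear. This compares upper bounds; we do not claim lower bounds for the other solvers.

The exponent $1/2$ in Theorem 3.1 cannot be lowered without improving on conjugate gradients for general sparse ridge regression. To see this, let $F$ have boundedly many nonzeros in each row and column, and no zero column. Let $D_i$ be the diagonal matrix supported on the nonzeros of row $a_i^T$, whose entry in position $v$ is the reciprocal of the number of nonzeros in column $v$. Then

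$$I+F^TF=\sum_i(D_i+a_ia_i^T),$$

and (1.1) holds with $L_i=D_i$ and $\kappa_i=O(1+\|F\|_2^2)$. A solver with cost $\sum_e\kappa_e^\alpha$ would therefore solve all such systems in about $n(1+\|F\|_2^2)^\alpha$ operations. The conjugate-gradient bound has $\alpha=1/2$. This is a reduction, not an unconditional lower bound.

## 7. Open problems

Three questions remain. The first is whether the solver can be made practical. Our analysis asks for accuracy of order $1/J^2$ in each partial factorization, and it does not address rounding errors. The second concerns parallelism. The recursion makes $2^J$ consecutive visits to its last level, so its work depends on an average but its critical path still depends on the worst element that is not sent to the direct solver. The third concerns the choice of $L$. Theorem 4.1 accepts any nonsingular Laplacian below $K$, and Theorem 5.7 shows that a choice which uses neighboring elements can beat every choice satisfying (1.1). We do not know whether a solver can match the infimum of $\Phi(K,L)$ over all such $L$ without being given a good one.
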